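\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\gen}[1]{\langle #1\rangle}

\title{Functional Dependence in Cellular Games on Trees and Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cellular game has a player at each vertex of an infinite Cayley graph, and all players share one finite strategy set and one local pay-off function. We study the laws of functional dependence between finite sets of players in the pure Nash equilibria of such games. When the graph is a tree, we give a sound and complete system of six axioms, only one of which uses the finiteness of the strategy set. For every Cayley graph of a virtually free group, we show that validity is decidable. On the grid $\ZZ^d$ with $d\ge2$, validity is $\Pi^0_1$-complete, so no recursive axiomatization exists.
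\end{abstract}

\section{Introduction}

\noindent{\bf Functional Dependence.}
Place a player at each integer. Every player chooses a bit and is rewarded if it equals the sum modulo 2 of the bits of her two neighbors. This game has four pure Nash equilibria: the zero sequence and the three shifts of $\dots011011\dots$ We write $A\rhd B$ if any two equilibria that agree on the players in $A$ also agree on the players in $B$. In our game, $0\rhd3$ and $0,1\rhd2$ are true, while $0\rhd1$ is false.

Harjes and Naumov~\cite{hn} asked which properties of the relation $\rhd$ are forced by the dependency graph~\cite{kls} of a game. For finite graphs and arbitrary local pay-off functions they gave a complete answer: the three axioms of Armstrong~\cite{a74} and a Contiguity axiom about cuts of the graph.

\medskip\noindent{\bf Cellular Games.}
Our example has two further features, common in models of local interaction. All players have the same pay-off function, and they have finitely many strategies. Together, these features produce new laws. Suppose that $0,1\rhd2$ holds in such a game on the line. Then $(s_0,s_1)\mapsto(s_1,s_2)$ is a well-defined map from the set of pairs that occur in equilibria onto itself. The set is finite, so the map is invertible, and $1,2\rhd0$. We call this principle \emph{Reversal}.

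Reversal fails for infinite strategy sets. Let each player choose a number in $[0,1)$ and be rewarded for doubling, modulo 1, the number of her left neighbor. Then $0\rhd1$, but not $1\rhd0$.

Is Reversal the only thing that finiteness contributes? The answer depends on the geometry of the network. We take the network to be the Cayley graph $\Gamma$ of an infinite finitely generated group $V$; lines, regular trees, ladders and grids are of this form. A Boolean combination of statements $A\rhd B$, with $A$ and $B$ finite, is \emph{valid} if it is true in all cellular games over $\Gamma$ with finitely many strategies.

\begin{theorem}\label{trees}
If $\Gamma$ is a tree, then a formula is valid if and only if it is provable from the Armstrong axioms, Contiguity, Homogeneity, and Reversal.
\end{theorem}

A group is \emph{virtually free} if it has a free subgroup of finite index. These are exactly the groups whose Cayley graphs have finite treewidth~\cite{kl}.

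\begin{theorem}\label{decidable}
If $V$ is virtually free, then validity is decidable.
\end{theorem}

A group is \emph{residually finite} if its subgroups of finite index have trivial intersection.

\begin{theorem}\label{grids}
If $V$ is residually finite and has a subgroup isomorphic to $\ZZ^2$, then the set of valid formulas is not recursively enumerable. If $V=\ZZ^d$ with $d\ge2$, then this set is $\Pi^0_1$-complete. Both claims hold even for formulas with two players on the left of each $\rhd$.
\end{theorem}

Thus on the plane no effective logical system is both sound and complete. Theorems~\ref{decidable} and~\ref{grids} together settle the question for all groups of polynomial growth (Corollary~\ref{growth}).

\medskip\noindent{\bf Related Work.}
The closest result is a later paper of Harjes and Naumov~\cite{hnfib}. It uses Fibonacci-type games like the one above to axiomatize dependence between \emph{single} players on the \emph{line}. Our Homogeneity and Reversal axioms extend its homogeneity and symmetry principles to sets. The counting argument behind Reversal is of the same kind as the cycle rules for finite databases~\cite{ckv}. In symbolic dynamics, $\rhd$ is essentially the coding relation of Boyle and Lind~\cite{bl}.

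Corollary~\ref{growth} parallels the theorem of Ballier and Stein on the domino problem~\cite{bs}. The domino problem~\cite{b66}, however, corresponds to a question about one given game. Our formulas range over all games and cannot mention a strategy. In particular, on $\ZZ^d$ they cannot force aperiodicity in the way tiles do: every invalid formula is refuted by a game built from periodic sets of players (Lemma~\ref{periodic}). Other borrowed ideas are credited where they are used.

\section{Syntax and Semantics}

Fix an infinite group $V$ with a finite generating set $\Sigma=\Sigma^{-1}$, where $1\notin\Sigma$. Elements of $V$ are \emph{players}. The Cayley graph $\Gamma$ joins $v$ to $v\sigma$ for each $\sigma\in\Sigma$. Let $N=\Sigma\cup\{1\}$. The sets $gA$ with $g\in V$ are the \emph{translates} of a set $A$. For $V=\ZZ^d$ we use additive notation.

A \emph{cut} $(U,W)$ consists of a set $U\subseteq V$ and its complement $W$. The \emph{border} $\cB(U)$ consists of the members of $U$ that have a neighbor outside $U$.

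\begin{definition}
Formulas are built from $\bot$ and \emph{atoms} $A\rhd B$, where $A,B\subseteq V$ are finite, by means of $\to$.
\end{definition}

Other connectives are abbreviations. A comma denotes union, and we omit braces around players. In decision problems, $V$ and $\Sigma$ are fixed and players are written as words over $\Sigma$.

\begin{definition}
A \emph{cellular game} $G=(S,u)$ consists of a finite nonempty set $S$ of strategies and a function $u:S^N\to\mathbb R$. The pay-off of player $v$ in a profile $s\in S^V$ is $u((s_{vn})_{n\in N})$. The set $NE(G)$ consists of the profiles in which no player gains by changing only her own strategy.
\end{definition}

From now on, ``game'' means cellular game. The set $NE(G)$ is invariant under translations. It is closed in the product topology of $S^V$, and therefore compact.

\begin{definition}
$G\vDash A\rhd B$ if any $s,t\in NE(G)$ that agree on $A$ also agree on $B$. The connectives have their classical meaning. A formula is \emph{valid} if it is true in every game.
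\end{definition}

A \emph{chain} is a finite sequence of players in which consecutive players are at distance at most two. The \emph{components} of a set $D\subseteq V$ are the classes of players joined by chains in $D$. For profiles $s$ and $t$, let $D(s,t)=\{v\mid s_v\ne t_v\}$.

\section{Axioms}

In the following axioms, $A,B,C$ are finite sets of players and $g\in V$.
\begin{enumerate}
\item Reflexivity: $A\rhd B$, for $B\subseteq A$.
\item Augmentation: $A\rhd B\to A,C\rhd B,C$.
\item Transitivity: $A\rhd B\to(B\rhd C\to A\rhd C)$.
\item Contiguity: $A,B\rhd C\to\cB(U),\cB(W),B\rhd C$, for each cut $(U,W)$ with finite borders such that $A\subseteq U$ and $C\subseteq W$.
\item Homogeneity: $A\rhd B\to gA\rhd gB$.
\item Reversal: $A\rhd gA\to gA\rhd A$.
\end{enumerate}
The first three are the Armstrong axioms, and the fourth is taken from~\cite{hn}. By $\vdash\phi$ we mean that $\phi$ follows from these axioms in classical propositional logic. The Armstrong axioms make $A\rhd B$ equivalent to the conjunction of the atoms $A\rhd b$ over $b\in B$. We call atoms of the latter form \emph{simple}.

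\section{Examples}

\begin{proposition}
On the line, $\vdash 0,2\rhd5\to1,2\rhd0$.
\end{proposition}
\begin{proof}
Assume $0,2\rhd5$ and cut the line between $3$ and $4$. Contiguity gives $3,4\rhd5$, and Homogeneity gives $0,1\rhd2$. By Augmentation, $0,1\rhd1,2$. Reversal now yields $1,2\rhd0,1$, and hence $1,2\rhd0$.
\end{proof}

\begin{proposition}
On any Cayley graph, $\vdash A\rhd gB\to(B\rhd hA\to gB\rhd A)$.
\end{proposition}
\begin{proof}
The second assumption gives $gB\rhd ghA$ by Homogeneity. Together with the first, it gives $A\rhd ghA$. Thus $ghA\rhd A$ by Reversal, and $gB\rhd A$ by Transitivity.
\end{proof}

\section{Soundness}

The six axioms are valid on every Cayley graph. For the Armstrong axioms this is immediate, and Homogeneity holds because $NE(G)$ is invariant under translations. The next two lemmas adapt the argument of~\cite{hn}.

\begin{lemma}[splicing]\label{splice}
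Let $s,t\in NE(G)$ and let $K$ be a union of components of $D(s,t)$. The profile $e$ that equals $t$ on $K$ and $s$ elsewhere belongs to $NE(G)$.
\end{lemma}
\begin{proof}
A neighborhood $vN$ meets at most one component of $D(s,t)$. So $e$ coincides on $vN$ with $s$ or with $t$, and $v$ has no profitable deviation.
\end{proof}

\begin{lemma}[contiguity]
If $G\vDash A,B\rhd C$ and $(U,W)$ is a cut as in Axiom 4, then $G\vDash\cB(U),\cB(W),B\rhd C$.
\end{lemma}
\begin{proof}
Let $s,t\in NE(G)$ agree on $B$ and on both borders. If a player in $U$ and a player in $W$ are at distance at most two, then one of them is in a border. Hence $K=D(s,t)\cap W$ is a union of components of $D(s,t)$. The equilibrium $e$ of Lemma~\ref{splice} agrees with $s$ on $A\cup B$, and therefore on $C$. It also agrees with $t$ on $W\supseteq C$.
\end{proof}

\begin{lemma}[reversal]
If $G\vDash A\rhd gA$, then $G\vDash gA\rhd A$.
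\end{lemma}
\begin{proof}
As $s$ ranges over $NE(G)$, the tuples $(s_a)_{a\in A}$ and $(s_{ga})_{a\in A}$ range over the same finite set. By the assumption, $(s_a)_{a\in A}\mapsto(s_{ga})_{a\in A}$ is a well-defined surjection of this set onto itself. It is therefore injective.
\end{proof}

\section{Completeness}

We first turn any finite translation-invariant family of sets into a game. The main task is then to find a suitable \emph{finite} family.

\subsection{Games from families of sets}

The following lemma holds on every Cayley graph. As in the completeness proof of~\cite{hn}, local constraints are enforced by a side game without pure equilibria.

\begin{lemma}\label{game}
Let $\cD$ be a finite family of subsets of $V$ that is closed under translations. There is a game $G$ such that, for all finite $A$ and all $b$, we have $G\vDash A\rhd b$ if and only if, for each $D\in\cD$ with $b\in D$, the component of $b$ in $D$ meets $A$.
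\end{lemma}
\begin{proof}
An \emph{ordinary} strategy is a function from $\{D\in\cD\mid1\in D\}$ to $\{0,1\}$. A profile $s$ of ordinary strategies is the same thing as a collection of functions $f_D:D\to\{0,1\}$ for $D\in\cD$, by the rule $f_D(v)=s_v(v^{-1}D)$. Call player $v$ \emph{content} if each $f_D$ is constant on $D\cap vN$. Equivalently, for each $D\in\cD$ the bit $s_{vn}(n^{-1}D)$ does not depend on $n\in D\cap N$. This is a condition on $(s_{vn})_{n\in N}$ that is the same for all $v$.

An \emph{alarm} strategy is a function $\Sigma\to\{\text{rock},\text{paper},\text{scissors}\}$. If $v$ and $v\sigma$ both choose alarms, they play rock-paper-scissors for a score of $1$, $0$ or $-1$, using their entries at $\sigma$ and $\sigma^{-1}$ respectively. A player who chooses an alarm receives her total score minus $(|\Sigma|+1)$. This amount lies between $-2|\Sigma|-1$ and $-1$. A player who chooses an ordinary strategy receives $0$ if all her neighbors choose ordinary strategies and she is content. Otherwise she receives $-2|\Sigma|-2$.

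If a player chose an alarm in an equilibrium, then so would her neighbors. On an edge between two such players, one of them is not winning and can gain by changing only her move on that edge. Hence equilibria contain no alarms. All players are then content, since otherwise an alarm would be profitable. Conversely, if all players use ordinary strategies and are content, then each receives the maximal pay-off $0$.

Two players at distance at most two lie in a common set $vN$. Thus an equilibrium is an arbitrary assignment of a bit to each pair $(D,K)$, where $D\in\cD$ and $K$ is a component of $D$. The strategy of $v$ lists the bits of the pairs with $v\in K$. The lemma follows.
\end{proof}

\subsection{Finite invariant families}

For later use we work in a slightly wider setting. Let $H$ be a finitely generated group whose Cayley graph is a tree, with word length $|h|$. Let $J$ be a finite set, and let $H$ act on $Z=H\times J$ by $h(x,j)=(hx,j)$. A \emph{window} is a set $\beta=\{(x,j)\mid |x|\le r\}$. The \emph{trace} of $F\subseteq Z$ is $F\cap\beta$.

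\begin{definition}
A \emph{ranked system} on $\beta$ is a pair $(\cL,\rho)$. Here $\cL$ is a family of subsets of $\beta$ that contains $\beta$ and is closed under intersections; we write $\cl(Y)$ for its least member that includes $Y$. The function $\rho$ assigns nonnegative integers to the subsets of $\beta$ so that
\begin{enumerate}
\item[(R1)] $\rho(Y)=\rho(\cl(Y))$;
\item[(R2)] $\rho(C)>\rho(C')$ whenever $C,C'\in\cL$ and $C\subsetneq C'$;
\item[(R3)] $\rho(\sigma Y)=\rho(Y)$ whenever $\sigma$ is a generator of $H$ and $Y,\sigma Y\subseteq\beta$.
\end{enumerate}
\end{definition}

Balanced integer weights on patterns are known to yield periodic configurations on free groups~\cite{p08}. The point of the next lemma is that a rank always supplies such weights.

\begin{lemma}\label{family}
For each ranked system $(\cL,\rho)$ there is a finite $H$-invariant family $\cF$ of subsets of $Z$ whose traces are exactly the members of $\cL$.
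\end{lemma}
\begin{proof}
Let $n=|\cL|$. Define integers $w(C)$ for $C\in\cL$, starting from the largest sets, by
\[
w(C)=n^{\rho(C)}-\sum_{C'\in\cL,\ C'\supsetneq C}w(C').
\]
By induction, $0<w(C)\le n^{\rho(C)}$: the sum has fewer than $n$ terms, and by (R2) each is at most $n^{\rho(C)-1}$. Take a finite set $\Omega$ and a labeling $\lambda:\Omega\to\cL$ that uses each label $C$ exactly $w(C)$ times. By (R1), for each $Y\subseteq\beta$,
\begin{equation}\label{count}
|\{\omega\mid Y\subseteq\lambda(\omega)\}|=n^{\rho(Y)}.
\end{equation}

Fix a generator $\sigma$ and let $I=\beta\cap\sigma\beta$. For $Y\subseteq I$, by (R3) and~\eqref{count}, the conditions $Y\subseteq\lambda(\omega)$ and $Y\subseteq\sigma\lambda(\omega)$ have equally many solutions. By inclusion-exclusion, so do the conditions $\lambda(\omega)\cap I=Y$ and $\sigma\lambda(\omega)\cap I=Y$. Hence there is a permutation $\omega\mapsto\omega\sigma$ of $\Omega$ such that
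\begin{equation}\label{match}
z\in\lambda(\omega)\iff\sigma^{-1}z\in\lambda(\omega\sigma)\qquad\text{for all }z\in\beta\cap\sigma\beta.
\end{equation}
The inverse permutation satisfies~\eqref{match} for $\sigma^{-1}$, and we use it for that generator. If $\sigma=\sigma^{-1}$, then $\sigma I=I$, and~\eqref{match} only asks that the class $\{\omega\mid\lambda(\omega)\cap I=Y\}$ be sent to the class of $\sigma Y$. In this case we choose the permutation to be an involution. Since the Cayley graph is a tree, these permutations define a right action of $H$ on $\Omega$.

Let $\cF$ consist of the sets $F_\omega=\{(x,j)\mid(1,j)\in\lambda(\omega x)\}$. It is invariant because $F_{\omega h}=h^{-1}F_\omega$. We show by induction on $|x|$, for all $\omega$ at once, that an element $(x,j)\in\beta$ is in $\lambda(\omega)$ if and only if it is in $F_\omega$. This is clear for $x=1$. Otherwise $x=\sigma y$ with $|y|<|x|$, so $(x,j)\in\beta\cap\sigma\beta$, and
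\[
(x,j)\in\lambda(\omega)\iff(y,j)\in\lambda(\omega\sigma)\iff(1,j)\in\lambda(\omega\sigma y).
\]
Thus $F_\omega$ has trace $\lambda(\omega)$. Every member of $\cL$ occurs because the weights are positive.
\end{proof}

A \emph{dependence relation} on $Z$ is a relation $\rhd$ between finite subsets of $Z$ that satisfies the Armstrong axioms, and also Homogeneity and Reversal for all $g\in H$. For any relation that satisfies the Armstrong axioms, we write $Y^*=\{z\mid Y\rhd z\}$.

\begin{lemma}\label{relation}
For each dependence relation on $Z$ and each window $\beta$, there is a finite $H$-invariant family whose traces are exactly the sets $Y^*\cap\beta$ with $Y\subseteq\beta$.
\end{lemma}
\begin{proof}
By the Armstrong axioms, these sets form a family $\cL$ that is closed under intersections and has $\cl(Y)=Y^*\cap\beta$. Let $\rho(Y)$ count the sets $B\subseteq\beta$ such that $Y\rhd hB$ for no $h\in H$. Condition (R1) holds because $Y$ and $\cl(Y)$ determine each other, and (R3) follows from Homogeneity.

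For (R2), let $C\subsetneq C'$ be in $\cL$. Each set counted for $C'$ is counted for $C$, and $C'$ itself is not counted for $C'$. Suppose that it is not counted for $C$ either, so that $C\rhd hC'$ for some $h$. Then $C\rhd hC$, and Reversal gives $hC\rhd C$. Hence $hC\rhd hC'$, and so $C\rhd C'$. This contradicts $C=C^*\cap\beta$. Now apply Lemma~\ref{family}.
\end{proof}

\subsection{Proof of Theorem~\ref{trees}}

Let $\Gamma$ be a tree and suppose $\nvdash\phi$. Take a maximal consistent set $M$ that contains $\neg\phi$. The atoms in $M$ form a dependence relation on $Z=H=V$, with $J$ a singleton. Choose a window $\beta$ that contains all players in $\phi$, and let $\cF$ be given by Lemma~\ref{relation}. Let $G$ be the game of Lemma~\ref{game} for the complements of the members of $\cF$. To obtain $G\nvDash\phi$, it suffices to show that, for $A\subseteq\beta$ and $b\in\beta$,
\[
G\vDash A\rhd b\iff(A\rhd b)\in M.
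\]

If $(A\rhd b)\notin M$, take $F\in\cF$ with trace $A^*\cap\beta$. Its complement contains $b$ and misses $A$. So $G\nvDash A\rhd b$.

Now suppose that $(A\rhd b)\in M$ but $G\nvDash A\rhd b$. Then there is $F\in\cF$ such that $b\notin F$ and the component of $b$ in $V\setminus F$ misses $A$. For each $a\in A\setminus F$, the path from $b$ to $a$ has an edge with both ends in $F$. Indeed, otherwise its vertices outside $F$ would form a chain from $b$ to $a$. This path lies in $\beta$, because $\beta$ is a ball in a tree.

Delete one such edge for each $a$. Let $W$ be the set of vertices still connected to $b$, and let $U=V\setminus W$. Then $A\setminus F\subseteq U$, and both borders lie in $F\cap\beta$. By Contiguity, $M$ contains $\cB(U),\cB(W),A\cap F\rhd b$. Hence $(F\cap\beta\rhd b)\in M$. Since $F\cap\beta$ has the form $Y^*\cap\beta$, we get $b\in F$, a contradiction.\qed

\section{Periodic Witnesses}

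Outside trees, the chains that connect players may have to make long detours. We now describe counterexamples in a way that allows for this.

Fix a finite set $\Delta$ of simple atoms. An \emph{instance} is a translate of an atom in $\Delta$.

\begin{definition}
A set $D\subseteq V$ is \emph{admissible} if, for each instance $X\rhd c$ with $c\in D$, some chain in $D$ joins $c$ to a member of $X$. It is \emph{$R$-admissible} if these chains can be chosen with at most $R$ steps. A \emph{witness} against $A\rhd b$ is an admissible set that has finitely many translates, contains $b$, and misses $A$.
\end{definition}

Translates and unions of $R$-admissible sets are $R$-admissible.

\begin{lemma}\label{uniform}
If a game $G$ satisfies $\Delta$, then there is $R$ such that $V\setminus Y^*$ is $R$-admissible for each finite $Y$. Here $Y^*=\{v\mid G\vDash Y\rhd v\}$.
\end{lemma}
\begin{proof}
Let $X\rhd c$ be in $\Delta$, and let $s,t\in NE(G)$ differ at $c$. The component $K$ of $c$ in $D(s,t)$ meets $X$. Otherwise Lemma~\ref{splice} would give an equilibrium that agrees with $s$ on $X$ but not at $c$. So $D(s,t)$ contains a chain from $c$ to $X$.

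The pairs of equilibria that differ at $c$ form a compact set, and the condition that $D(s,t)$ contain a given chain is open. Hence finitely many chains serve all such pairs. As $\Delta$ is finite and $NE(G)$ is invariant, there is $R$ such that all sets $D(s,t)$ are $R$-admissible. Finally, $V\setminus Y^*$ is the union of $D(s,t)$ over the pairs of equilibria that agree on $Y$.
\end{proof}

When $V$ is virtually free, we fix a free subgroup $H$ of finite index, a basis of $H$, and a set $J_0$ of right coset representatives. We identify the player $hj$ with $(h,j)\in H\times J_0$.

\begin{lemma}\label{transfer}
Let $V$ be virtually free and let $J\supseteq J_0$ be finite. Suppose that, for a dependence relation on $H\times J$ and some $R$, all sets $V\setminus Y^*$ are $R$-admissible. If $b\notin A^*$, then there is a witness against $A\rhd b$.
\end{lemma}
\begin{proof}
The instances form finitely many $H$-orbits. Choose a representative of each. Take a window $\beta$ that includes $A\cup\{b\}$ and, for each representative $X\rhd c$, all players within distance $2R$ of $c$. In the family of Lemma~\ref{relation}, take a set $F$ with trace $A^*\cap\beta$. Then $V\setminus F$ has finitely many translates, contains $b$, and misses $A$.

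Let $X\rhd c$ be a representative, and let $h\in H$ satisfy $hc\notin F$. The trace of $h^{-1}F$ is $Y^*\cap\beta$ for some $Y$, and $c\notin Y^*$. A chain with at most $R$ steps joins $c$ to $X$ outside $Y^*$. It lies in $\beta$, so it avoids $h^{-1}F$. Its translate by $h$ joins $hc$ to $hX$ outside $F$.
\end{proof}

\begin{lemma}\label{periodic}
Let $\Delta'$ be a finite set of simple atoms. If there is a witness against each atom in $\Delta'$, then some game satisfies all of $\Delta$ and none of $\Delta'$. The converse holds if $V$ is virtually free or $V=\ZZ^d$.
\end{lemma}
\begin{proof}
For the first claim, choose one witness for each atom and apply Lemma~\ref{game} to the family of their translates. For the converse, let $G$ satisfy $\Delta$ but not $A\rhd b$, and take $R$ from Lemma~\ref{uniform}. If $V$ is virtually free, then by soundness the atoms true in $G$ form a dependence relation, and Lemma~\ref{transfer} applies.

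Let $V=\ZZ^d$. Let $P$ be the subgroup of those $p$ for which $s_{v+p}=s_v$ for all $v$ and all $s\in NE(G)$. In equilibrium, the strategy of each $v\in A^*$ is a function of the strategies on $A$, and there are finitely many such functions. If $v$ and $v'$ have the same function, then $s_v=s_{v'}$ in all equilibria, so $v-v'\in P$ by translation invariance. Thus $A^*=E+P$ for a finite set $E$.

Choose a subgroup $L$ such that $L\cap P=0$ and $L+P$ has finite index. Let $F=A^*+nL$. Suppose that a ball of radius $2R$ meets both $A^*+l$ and $A^*+l'$, where $l,l'\in L$. Then $l-l'$ lies in one of finitely many cosets of $P$, which do not depend on the ball. Likewise, $b\in A^*+l$ confines $l$ to finitely many cosets. Each coset has at most one element of $L$, and for large $n$ none of these finitely many elements, except $0$, is in $nL$. For such $n$, we have $b\notin F$, and on each ball of radius $2R$ the set $F$ coincides with a single translate of $A^*$. So $V\setminus F$ is $R$-admissible. It is invariant under $P+nL$, and is therefore a witness.
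\end{proof}

Replace each atom of a formula by a conjunction of simple atoms. The formula is invalid if and only if some falsifying truth assignment to these atoms is realized by a game. By Lemma~\ref{periodic}, for virtually free groups and for $\ZZ^d$ this reduces to finitely many questions about the existence of witnesses.

\section{Decidability}

In this section $V=H\times J_0$ is virtually free. Given $\Delta$, $A$ and $b$, we show how to decide whether there is a witness against $A\rhd b$. The difficulty is that no bound on the lengths of its chains is given.

Elements of $H$ are called \emph{nodes}. They form a tree, which we root at $1$; a node counts as its own descendant. Choose $r\ge1$ so that $\beta_0=\{(x,j)\in V\mid|x|\le r\}$ includes $A\cup\{b\}$, the players of one instance from each $H$-orbit, and one pair from each $H$-orbit of pairs of players at distance at most two. We call $h\beta_0$ the \emph{bag} of node $h$. Each instance, and each step of a chain, lies in some bag.

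A \emph{link} is a triple $(h,x,y)$ with $x,y\in h\beta_0$. We identify it with $(h,(h^{-1}x,h^{-1}y))$. Players and links together form the set $Z=H\times J$, where $J=J_0\sqcup\beta_0^2$. Let $\beta\subseteq Z$ be the window of radius $r$. The \emph{window of $h$} is $h\beta$. Its players form the bag of $h$, and it contains the links at $h$ and at the neighbors of $h$. The nodes whose windows contain a given element of $Z$ form a subtree.

Given a ranked system $(\cL,\rho)$ on $\beta$, call $F\subseteq Z$ \emph{locally closed} if $h^{-1}F\cap\beta\in\cL$ for all $h\in H$. Let $\gen Y$ be the least locally closed set that includes $Y$. The sets provided by Lemma~\ref{family} are locally closed, so
\begin{equation}\label{trace}
\gen Y\cap\beta=\cl(Y)\qquad\text{for all }Y\subseteq\beta.
\end{equation}

\begin{definition}
A \emph{certificate} is a ranked system on $\beta$ such that $b\notin\cl(A)$ and $V\setminus\gen C$ is admissible for each $C\in\cL$.
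\end{definition}

We will show that a witness exists if and only if a certificate does. For a locally closed set $F$, write $F_h=\gen{F\cap h\beta}$. Note that $F_h\subseteq F$.

\begin{lemma}\label{structure}
Let $(\cL,\rho)$ be a ranked system on $\beta$, let $m=\max\rho$, and let $F=\gen C$ with $C\in\cL$.
\begin{enumerate}
\item[(a)] $F_h$ agrees with $F$ on the windows of all descendants of $h$.
\item[(b)] As $h$ moves along a path away from the root, $F_h$ changes at most $m$ times.
\end{enumerate}
\end{lemma}
\begin{proof}
For the root, $F_1=F$. Let $h=k\sigma$ be a child of $k$, and let $Y=F\cap h\beta\cap k\beta$. Then $\gen Y\subseteq F$, and these two sets agree on $h\beta\cap k\beta$. An element that lies both in the window of a descendant of $h$ and in the window of a non-descendant lies in $h\beta\cap k\beta$. So there is a set that agrees with $\gen Y$ on windows of the first kind and with $F$ on windows of the second kind. This set is locally closed and includes $C$, and hence includes $F$. Thus $F$ agrees with $\gen Y$ on the windows of the descendants of $h$. In particular $F_h=\gen Y$, and (a) follows.

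Write $C_h=h^{-1}F\cap\beta$. By~\eqref{trace}, $C_h=\cl(h^{-1}Y)$. By (R1) and (R3), $\rho(C_h)=\rho(\cl(k^{-1}Y))$. Since $\cl(k^{-1}Y)\subseteq C_k$, condition (R2) gives $\rho(C_h)\ge\rho(C_k)$. Equality forces $C_k=\cl(k^{-1}Y)$, and then $F_k=\gen Y=F_h$. This proves (b).
\end{proof}

\begin{lemma}\label{tocert}
If there is a witness against $A\rhd b$, then there is a certificate.
\end{lemma}
\begin{proof}
Let $D$ be a witness. For each $H$-translate $E$ of $D$, let $\widehat E$ consist of the players in $E$ and the links $(h,x,y)$ such that $x$ and $y$ are in one component of $E$. The sets $Z\setminus\widehat E$ form a finite $H$-invariant family $\cF$. Let $\cL$ consist of all intersections of their traces, including $\beta$. Let $\rho(Y)$ be the number of members of $\cF$ that include $Y$. Conditions (R1) and (R2) hold because $\cl(Y)$ is the intersection of the traces that include $Y$, and (R3) holds by invariance. Also $b\notin\cl(A)$.

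Fix $F=\gen C$ with $C\in\cL$. Members of $\cF$ are locally closed. So the definition of $\cL$ gives:
\begin{itemize}
\item[$(*)$] if $z\in h\beta\setminus F$, then some $H$-translate $E$ of $D$ satisfies $z\in\widehat E$ and $\widehat E\cap F_h=\varnothing$.
\end{itemize}

We claim that if $\widehat E\cap F_h=\varnothing$, then any two players in the bag of $h$ that lie in one component of $E$ are joined by a chain outside $F$. The proof is by induction on $|h|$. Take a chain in $E$ between the two players and split it at its visits to the bag of $h$. Consider one piece, with ends $x$ and $y$. These ends are outside $F$, because $F\cap h\beta\subseteq F_h$. If the piece has no interior players, we keep it.

Otherwise its interior players lie outside the bag of $h$. Each of them belongs only to bags in a single branch of the tree at $h$. Consecutive players share a bag, so the branch is the same for all of them. If it is the branch of a child of $h$, then the piece avoids $F$ by Lemma~\ref{structure}(a). If it is the branch of the parent $k$, then $x$ and $y$ belong to the bag of $k$. The link $(h,x,y)$ is in $\widehat E\cap h\beta$, so it is not in $F$. It is also in $k\beta$. Applying $(*)$ to this link at $k$, we find $E'$ such that $\widehat{E'}\cap F_k=\varnothing$ and $x,y$ are in one component of $E'$. The induction hypothesis gives a chain from $x$ to $y$ outside $F$. This proves the claim.

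Now let $X\rhd c$ be an instance with $c\notin F$, lying in the bag of $h$. Apply $(*)$ to $c$. The resulting set $E$ is admissible, so $c$ is in one component of $E$ with a member of $X$. By the claim, they are joined by a chain outside $F$.
\end{proof}

\begin{lemma}\label{fromcert}
If there is a certificate, then there is a witness against $A\rhd b$.
\end{lemma}
\begin{proof}
Let $(\cL,\rho)$ be a certificate and $m=\max\rho$. Let $\cE$ be the family of all sets $h\gen C$ with $h\in H$ and $C\in\cL$. For finite $Y,Y'\subseteq Z$, put $Y\rhd Y'$ if each member of $\cE$ that includes $Y$ also includes $Y'$. This relation satisfies the Armstrong axioms and Homogeneity. Each $Y^*$ is an intersection of members of $\cE$, and $b\notin A^*$ by~\eqref{trace}. By Lemma~\ref{transfer}, it suffices to prove the following two claims.

\smallskip\noindent\emph{Claim 1. There is $R$ such that $V\setminus\gen C$ is $R$-admissible for all $C\in\cL$.}

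Define $0=R_0<R_1<\dots<R_{m+2}$ as follows. Given $R_i$, there are finitely many ways to choose $C\in\cL$, a node $h$ with $|h|\le R_i$, and an instance $X\rhd c$ in the bag of $h$ with $c\notin\gen C$. For each choice fix a chain from $c$ to $X$ outside $\gen C$. Take $R_{i+1}$ so large that each of these chains is covered by bags of nodes within distance $R_{i+1}$ of its node $h$.

Let $F=\gen C$, and let $X\rhd c$ be an instance with $c\notin F$ in the bag of an arbitrary node $h$. We find a chain from $c$ to $X$ outside $F$ that is covered by bags of nodes within distance $R_{m+2}$ of $h$. After removing repetitions, its length is bounded independently of $h$, as required.

If $|h|\le R_{m+1}$, such a chain has already been chosen. Otherwise, for $0\le i\le m+1$, let $h_i$ be the ancestor of $h$ at distance $R_i$. By Lemma~\ref{structure}(b), $F_{h_i}=F_{h_{i+1}}$ for some $i\le m$. We have $F_{h_i}=h_i\gen{C'}$ for some $C'\in\cL$, and $c\notin F_{h_i}$. So there is a chain from $c$ to $X$ outside $F_{h_i}$ that is covered by bags of nodes within distance $R_{i+1}$ of $h$. All these nodes are descendants of $h_{i+1}$. By Lemma~\ref{structure}(a), the chain avoids $F$.

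\smallskip\noindent\emph{Claim 2. The relation satisfies Reversal.}

Let $Y\rhd gY$ with $g\ne1$, and let $F\in\cE$ include $gY$. Then $g^nY\subseteq F$ for all $n\ge1$, and we must show that $Y\subseteq F$. After translating $F$ and $Y$ and conjugating $g$, we may assume $F=\gen C$.

Write $g$ as a reduced word $pqp^{-1}$ with $q$ cyclically reduced. The nodes $p_n=g^np=pq^n$ lie in this order on a ray from the root. By Lemma~\ref{structure}(b), there is $n_0$ such that $F_{p_n}$ is the same set $F_\infty$ for all $n\ge n_0$. As $\cL$ is finite, $p_n^{-1}F$ and $p_{n+k}^{-1}F$ have the same trace for some $n\ge n_0$ and $k\ge1$. Hence $g^kF_\infty=F_\infty$.

For $(x,j)\in Y$, the distance between the nodes $g^nx$ and $p_n$ does not depend on $n$. So $g^nx$ is a descendant of $p_{n_0}$ for all large $n$. By Lemma~\ref{structure}(a), $g^nY\subseteq F_\infty$ for all large $n$. Taking $n$ divisible by $k$, we get $Y\subseteq F_\infty\subseteq F$.
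\end{proof}

\begin{proof}[Proof of Theorem~\ref{decidable}]
By Lemmas~\ref{periodic}, \ref{tocert} and~\ref{fromcert}, it suffices to decide whether a certificate exists. The window $\beta$ is computable from $\Delta$, $A$ and $b$. Only the order of the values of $\rho$ matters, so we may assume that they are below $2^{|\beta|}$. This leaves finitely many ranked systems to test.

A subset of $Z$ is a $J$-tuple of sets of nodes. Local closedness is a first-order condition on such a tuple in the rooted Cayley tree of $H$, with edges labeled by generators. Instances and steps of chains are first-order definable as well, since they form finitely many $H$-orbits. Leastness and the existence of a chain are expressible by quantifying over sets. Thus the admissibility of $V\setminus\gen C$ is effectively expressed by a monadic second-order sentence. The monadic second-order theory of this tree is decidable~\cite{r69,ms}.
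\end{proof}

\section{Non-Axiomatizability}

Let $V$ be residually finite and contain $\ZZ^2$. We construct a formula that is valid if and only if a given Turing machine runs forever. Machines have been simulated by translation-invariant monotone rules before, for example in~\cite{bbms}. Such a simulation makes a \emph{finite} computation yield a consequence. Here we need an \emph{infinite} computation to do so, and this is where the finiteness of the strategy set enters.

\medskip\noindent{\bf The Rules.}
Consider a deterministic machine that starts in a non-halting state $q_0$ on cell $1$ of a blank tape and never moves to the left of that cell. Write its configuration at time $t$ as $\#\alpha_1\dots\alpha_n\#$, in positions $0,\dots,n+1$. Here $n$ is the rightmost cell visited so far, and the symbol under the head is paired with the state. Call a symbol \emph{live} if it does not contain the halting state.

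A \emph{fact} has the form $p(x,t)$, where $p$ is a predicate and $(x,t)\in\ZZ^2$. The predicates are the symbols and one more predicate, $\mathit{start}$. We use the following rules, for all $(x,t)$ and all live symbols $\alpha,\gamma,\delta$ with $\gamma\ne\#$.
\begin{enumerate}
\item From $\mathit{start}(x,t)$ derive $\#(x,t)$, $(q_0,\mathit{blank})(x+1,t)$, and $\#(x+2,t)$.
\item From $\alpha(x-1,t)$, $\gamma(x,t)$, and $\delta(x+1,t)$, with at most one head among them, derive $\gamma'(x,t+1)$, where $\gamma'$ is the next content of the middle cell.
\item From $\#(x,t)$ and $\gamma(x+1,t)$ derive $\#(x,t+1)$.
\item From $\gamma(x-1,t)$ and $\#(x,t)$ derive $(q,\mathit{blank})(x,t+1)$ and $\#(x+1,t+1)$ if $\gamma$ is a head that moves right into state $q$. For other $\gamma$, derive $\#(x,t+1)$.
\end{enumerate}
Start from $\mathit{start}(0,0)$. Up to the halting time, the symbols derived in row $t$ are exactly the configuration at time $t$. Nothing is derived in negative rows. If the machine halts at time $T$ in cell $i$, then by induction on $k\ge1$, row $T+k$ retains exactly those symbols of row $T$ that are at distance greater than $k$ from $i$. So in this case only finitely many facts are derivable.

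We put the rules into a normal form. Separate multiple conclusions, and split each rule with three premises into two rules by means of a new predicate. Repeat the premise of each rule that has only one. Then give each predicate $p$ a twin $p'$, and replace each rule $p(y),q(z)\Rightarrow r(w)$ by
\[
p(y),q'(z)\Rightarrow r(w)\qquad\text{and}\qquad p(y),q'(z)\Rightarrow r'(w).
\]
From $\mathit{start}(0,0)$ and its twin, the new rules derive exactly the old facts and their twins. Every rule now has two premises, with different predicates. Number the predicates $1,\dots,m$.

\medskip\noindent{\bf The Formula.}
Choose a subgroup $K\cong\ZZ^2$ of $V$ that is disjoint from $\Sigma$; a large multiple of any copy of $\ZZ^2$ will do. No two members of $K$ are adjacent. Identify $K$ with $\ZZ^2$, let $n=2^{m+1}$, and encode the fact $p(z)$ by the player
\[
\iota(p,z)=nz+(2^p,0).
\]
This encoding is injective. Up to translation there are finitely many rules. For one rule $p(y),q(z)\Rightarrow r(w)$ from each class, put the atom $\iota(p,y),\iota(q,z)\rhd\iota(r,w)$ into $\Delta$. Let $A$ consist of the codes of $\mathit{start}(0,0)$ and its twin, and let $b_t$ be the code of $\#(0,t)$. The formula is
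\[
\phi=\bigwedge\Delta\to A\rhd b_{-1}.
\]

\begin{lemma}\label{runs}
If the machine makes at least $k^{k^2}$ steps, then $\phi$ is true in every game with at most $k$ strategies.
\end{lemma}
\begin{proof}
Let such a game satisfy $\Delta$. By Homogeneity and the Armstrong axioms, $A$ determines the code of each derivable fact. So for $0\le t\le k^{k^2}$, the equilibrium strategy of $b_t$ is obtained from the strategies on $A$ by a function $S^2\to S$. Two of these functions coincide, say for $t<t'$. Then $b_t$ and $b_{t'}$ use the same strategy in each equilibrium. By translation invariance, so do $b_{-1}$ and $b_{t'-t-1}$. The latter player is determined by $A$, and hence so is the former.
\end{proof}

\begin{lemma}\label{halts}
If the machine halts, then $\phi$ is false in some game.
\end{lemma}
\begin{proof}
Let $F_0$ be the finite set of codes of derivable facts. Then $A\subseteq F_0$ and $b_{-1}\notin F_0$.

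We claim that $F_0$ is closed under instances: if it includes the left side of an instance, then it contains the right side. Let the instance be the translate by $g\in V$ of the atom for $p(y),q(z)\Rightarrow r(w)$. Suppose that $g\iota(p,y)=\iota(i,y')$ and $g\iota(q,z)=\iota(j,z')$, where $i(y')$ and $j(z')$ are derivable. Then $g\in K$ and $2^p-2^q\equiv2^i-2^j\pmod n$. Both sides have absolute value less than $n/2$, so they are equal. Since $p\ne q$, this forces $i=p$ and $j=q$. Thus $g=nv$, where $v=y'-y=z'-z$. The rule translated by $v$ derives $r(w+v)$, whose code is $g\iota(r,w)$. This proves the claim.

Let $Q$ consist of $\Sigma$ and all elements $x^{-1}y$ such that $\{x,y\}$ is a left side in $\Delta$. By residual finiteness, some subgroup $L$ of finite index contains no non-identity element of the finite set $F_0QF_0^{-1}\cup b_{-1}F_0^{-1}$. Put $F=LF_0$. Then $b_{-1}\notin F$. Moreover, any $x,y\in F$ with $x^{-1}y\in Q$ lie in the same set $lF_0$ with $l\in L$. Consequently $F$ is closed under instances, and no two of its members are adjacent.

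The set $D=V\setminus F$ has a single component, because deleting the members of $F$ from a path between two players of $D$ leaves a chain. Each instance $X\rhd c$ with $c\in D$ has a member of $X$ in $D$. So $D$ is admissible. As it is $L$-invariant, it is a witness against $A\rhd b_{-1}$. Apply the first claim of Lemma~\ref{periodic}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{grids}]
By Lemmas~\ref{runs} and~\ref{halts}, $\phi$ is valid if and only if the machine does not halt. All left sides in $\phi$ have two players. So validity of such formulas is $\Pi^0_1$-hard, and is not recursively enumerable.

On $\ZZ^d$, a witness is invariant under $k\ZZ^d$ for some $k\ge1$. It is thus described by a subset of $(\ZZ/k\ZZ)^d$, and its admissibility is verified by exhibiting one chain for each of finitely many instances. By Lemma~\ref{periodic}, the invalid formulas are recursively enumerable. Hence validity is in $\Pi^0_1$.
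\end{proof}

The same two lemmas show that, for these groups, no computable function of an invalid formula bounds the number of strategies needed to refute it. Such a bound would give a computable bound on halting times. The next proposition shows that, on grids, two players on the left are necessary.

\begin{proposition}
On $\ZZ^d$, validity is decidable for formulas with exactly one player on the left of each $\rhd$.
\end{proposition}
\begin{proof}
Let $\Delta$ consist of atoms $x\rhd y$, and let $L$ be the subgroup generated by their differences $y-x$. It suffices to show that there is a witness against $a\rhd b$ if and only if $b-a\notin L$, since this condition is decidable. In any game, the axioms make $\{v\mid0\rhd v\}$ a subgroup. So if $b-a\in L$, then $\Delta$ entails $a\rhd b$, and there is no witness.

Otherwise take a subgroup $L'\supseteq L$ of finite index that omits $b-a$, and a generator $\sigma\notin L'$. The set $D=\ZZ^d\setminus(a+L')$ has a single component: a path between two of its members becomes a chain in $D$ when we shift by $\sigma$ its vertices outside $D$. The two players of any instance lie in one coset of $L'$. So $D$ is a witness.
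\end{proof}

\begin{corollary}\label{growth}
Let $V$ have polynomial growth. If $V$ has a cyclic subgroup of finite index, then validity is decidable. Otherwise the valid formulas are not recursively enumerable.
\end{corollary}
\begin{proof}
By Gromov's theorem~\cite{g81}, $V$ has a nilpotent subgroup of finite index. A finitely generated nilpotent group is residually finite, and it either has a cyclic subgroup of finite index or contains $\ZZ^2$; see~\cite{s83}. These properties pass to $V$. Apply Theorem~\ref{decidable} or Theorem~\ref{grids}.
\end{proof}

\section{Conclusion}

On the line and on other Cayley trees, everything that a finite strategy set contributes to the logic of functional dependence is captured by the Reversal axiom. The logic remains decidable on all Cayley graphs of finite treewidth. On grids of dimension at least two, every invalid formula has a finitely described refutation, but no effective system proves exactly the valid ones.

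Two questions are left open. We have proved completeness of the six axioms only for trees, and it would be useful to have an explicit system for the other Cayley graphs of virtually free groups. Also, some groups are covered by neither Theorem~\ref{decidable} nor Theorem~\ref{grids}. Tilings of the hyperbolic plane are a natural case to consider next.

\end{document}
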